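\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{property}{Property}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{When Distributed Lossy Compression of\\ Gaussian Sources Has No Rate Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The question of when separate encoders can compress as efficiently as one joint encoder is answered for memoryless jointly Gaussian sources under convex quadratic distortion constraints. Any number of encoders observe linear functions $H_lZ$ of a source with covariance $C$. The observations may overlap or be linearly dependent, and the decoder may have Gaussian side information. If $D$ is the error covariance of the optimal joint encoder, then there is no sum-rate loss if and only if $D^{-1}-C^{-1}=\sum_lH_l^{\top}B_lH_l$ for some positive semidefinite matrices $B_l$. Every achievable rate tuple without loss is attained by Gaussian Berger-Tung coding. The criterion is unchanged if the encoders overhear one another for a fixed number of messages. When it fails, an explicit positive lower bound on the loss holds at every blocklength. The converse starts from the idealized distribution used to analyze the likelihood encoder. The same method gives a single-letter criterion for arbitrary finite-alphabet sources, provided that the encoders overhear one another according to a fixed schedule.
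\end{abstract}

\section{Introduction}
Slepian and Wolf \cite{sw} showed that separate encoding of correlated sources costs nothing in lossless compression. In lossy compression, Wyner and Ziv \cite{wz} found that a Gaussian encoder under squared error loses nothing by not seeing the side information. With several lossy encoders a loss can occur, and the optimal rates are unknown in general. The Berger-Tung inner bound \cite{berger}, \cite{tung} is tight for two scalar Gaussian sources with individual distortion constraints \cite{wtv}, for the sum rate of some larger Gaussian systems \cite{wcw}, \cite{wc}, \cite{yzx}, and for two regular finite sources at low distortion \cite{low}. It can be beaten by exploiting common components \cite{wka}, and its Gaussian version can be beaten by lattice codes \cite{kp}.

This paper determines, for the general quadratic Gaussian problem, exactly when the Slepian-Wolf phenomenon survives and at which rates. The answer is a semidefinite feasibility condition: the precision that the joint encoder adds to the prior must split into positive semidefinite pieces, each supported on what one encoder sees. Thus Gaussian Berger-Tung coding is optimal whenever there is no excess rate, in the sense in which Ahlswede \cite{ahlswede} solved the two-description problem.

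The closest earlier results concern encoders that observe overlapping subsets of the source components. Chen, Etezadi and Khisti \cite{cek} decided when there is no loss at high resolution, and the size of the loss in that limit is studied in \cite{xtzc}. For positively correlated exchangeable sources, Chen et al.\ \cite{sym} showed that there is no loss below an explicit distortion threshold. Our theorem covers all covariances, observation patterns and distortion levels, and it shows in particular that their threshold is exact. Overlap and linear dependence are the difficult cases, because the usual converse technique of making the observations conditionally independent \cite{wa}, \cite{wcw} may then require revealing the entire source.

Our starting point is the work of Song, Cuff and Poor \cite{scp} on the likelihood encoder. They approximate a compression system by an idealized distribution, in which the source is the output of a memoryless test channel driven by the codeword. They also remark, following \cite{sc}, that every efficient point-to-point code has this behavior in normalized divergence. A distributed code without rate loss is an efficient point-to-point code, so the problem is to decide which idealized distributions separate encoders can produce.

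The obstacle is that only the complete collection of messages is known to be ideal. A subset of them might consist of bin indices or lattice cosets. We show that, in the presence of a sufficiently accurate noisy copy of the source, the information in each subset is nevertheless described by a single matrix. These matrices supply the decomposition.

Section \ref{prelim} collects the tools. Section \ref{gauss} states and proves the Gaussian theorem, and Section \ref{overlap} evaluates it for overlapping observations. Section \ref{finite} treats finite alphabets, and Section \ref{nonasym} bounds the loss at finite blocklength. Section \ref{connection} compares the proof with the conditional independence technique, and Section \ref{conclude} lists what remains open.

\section{Preliminaries}\label{prelim}
\subsection{Notation}
We write $Z^n=(Z_1,\ldots,Z_n)$ and $U_{<k}=(U_1,\ldots,U_{k-1})$, and $A-B-C$ indicates a Markov chain. Logarithms are natural. The positive semidefinite order is $\preceq$, and $\|\cdot\|_1$ is the trace norm. For $S\succ0$ and $\Theta\succeq0$, let
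\begin{equation}
\phi(S,\Theta)=\tfrac12\log\det(I+S^{-1}\Theta).
\end{equation}

\subsection{The Likelihood Encoder}
Given a codebook and a joint distribution $P_{AU}$, the likelihood encoder selects a codeword $u^n$ with probability proportional to $\prod_tP_{A|U}(a_t|u_t)$. We use its Wyner-Ziv analysis, which rests on the soft-covering lemma and allows continuous alphabets.

\begin{lem}[\cite{scp}, Section IV]\label{le}
Let $U-A-B$ with $I(A;U)<\infty$, let $R>I(A;U|B)$, and let $(A^n,B^n)$ be i.i.d. There is a random codebook whose likelihood encoder maps $A^n$ to a codeword $U^n$ and a message of rate $R$ such that, averaged over the codebook,
\begin{enumerate}
\item the total variation distance between the law of $(A^n,U^n)$ and the i.i.d.\ law tends to zero, and
\item $U^n$ is recovered from the message and $B^n$ with probability tending to one.
\end{enumerate}
\end{lem}

\subsection{The Idealized Distribution and Gaussian Probes}\label{probes}
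In this subsection $Z^n$ is i.i.d.\ $\mathcal N(0,I)$ in $\mathbb R^m$. For $S\succeq I$, the \emph{probe} $O_S$ is the sequence
\[
(S-I)^{1/2}Z_t+N_t,\qquad t=1,\ldots,n,
\]
where the noise is standard Gaussian and independent of everything else. Given $O_S$, each $Z_t$ has covariance $S^{-1}$. For $A\succeq0$, observing $O_{S+A}$ is equivalent to observing $O_S$ together with a second sequence $O'_t=A^{1/2}Z_t+N'_t$, since the two experiments have the same sufficient statistic. Probes appear only in the analysis.

For any random variable $T$ with $I(Z^n;T)<\infty$, define
\begin{align}
F_T(S)&=\tfrac1nI(Z^n;T|O_S),\\
K_T(S)&=\tfrac1n\textstyle\sum_{t=1}^n\Ebb\,\Cov(Z_t|T,O_S),\\
\Theta_T(S)&=K_T(S)^{-1}-S.
\end{align}
The matrix $\Theta_T(S)$ is the precision that $T$ adds to the probe. We also set
\begin{equation}\label{delta}
\Delta_T=F_T(I)-\phi(I,\Theta_T(I))=\tfrac1nI(Z^n;T)+\tfrac12\log\det K_T(I).
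\end{equation}
This is the normalized divergence of $P_{Z^nT}$ from the idealized distribution in which $Z_t$ is obtained by adding i.i.d.\ $\mathcal N(0,K_T(I))$ noise to $\Ebb[Z_t|T]$.

The following facts are standard. The comparison with a linear estimator in (b) is used in \cite{wcw}, and (c) is the I-MMSE relation \cite{gsv}.

\begin{property}\label{prop}
For $S\succeq I$ and $A\succeq0$:
\begin{itemize}
\item[(a)] $K_T(S)\succ0$ and $F_T(S)\ge\phi(S,\Theta_T(S))$.
\item[(b)] $0\preceq\Theta_T(S)\preceq\Theta_T(S+A)$. If $T$ is a function of $T'$, then $\Theta_T(S)\preceq\Theta_{T'}(S)$.
\item[(c)] $\displaystyle F_T(S)-F_T(S+A)=\frac12\int_0^1\tr\Big(A\big[(S+uA)^{-1}-K_T(S+uA)\big]\Big)du$.
\item[(d)] $F_T(S)\le\phi(S,\Theta_T(I))+\Delta_T$.
\end{itemize}
\end{property}

\begin{proof}
(a) We have $h(Z^n|O_S)=\frac n2\log\det(2\pi eS^{-1})$ and $h(Z^n|T,O_S)\le\frac n2\log\det(2\pi eK_T(S))$. Their difference is at most $I(Z^n;T)$, so $K_T(S)$ is nonsingular.

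(b) Conditioning reduces the error covariance, which gives the first and last inequalities. For the remaining one, let $e_t=Z_t-\Ebb[Z_t|T,O_S]$. The second sequence $O'$ provides $A^{1/2}e_t+N'_t$. At every time, apply the linear filter that is optimal for input covariance $K_T(S)$. Its time-averaged error covariance is $(K_T(S)^{-1}+A)^{-1}$, which therefore dominates $K_T(S+A)$.

(c) The left side equals $\frac1n[I(Z^n;O'|O_S)-I(Z^n;O'|T,O_S)]$. By \cite{gsv}, every square-integrable vector $V$ satisfies $I(V;V+N)=\frac12\int_0^1\mathrm{mmse}(V|\sqrt uV+N)\,du$. Apply this conditionally to both terms, with $V=(A^{1/2}Z_t)_{t\le n}$.

(d) Write $nF_T(S)=I(Z^n;T)-I(Z^n;O_S)+I(Z^n;O_S|T)$. Here $I(Z^n;O_S)=\frac n2\log\det S$, and the last term is at most $\frac n2\log\det(I+(S-I)K_T(I))$. Now substitute \eqref{delta}.
\end{proof}

\section{The Quadratic Gaussian Problem}\label{gauss}
\subsection{Problem Setup and Result}
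Let $Z\sim\mathcal N(0,C)$ take values in $\mathbb R^m$, with $C\succ0$, and let $X_0$ be an independent Gaussian vector. The pair is i.i.d.\ over time. The decoder observes $X_0^n$, and encoder $l$ observes $X_l^n$, where
\[
X_l=H_lZ+G_lX_0,\qquad l=1,\ldots,L.
\]
The rows of $H_1,\ldots,H_L$ together span $\mathbb R^m$. Every centered jointly Gaussian family $(X_0,\ldots,X_L)$ has this form: take for $Z$ a basis of the components of the vectors $X_l-\Ebb[X_l|X_0]$.

Put $M_0=X_0^n$. We consider two kinds of codes, both possibly stochastic.
\begin{itemize}
\item In a \emph{distributed code}, encoder $l$ maps $X_l^n$ to a message $M_l$.
\item In a \emph{conference code} with schedule $(l_1,\ldots,l_r)$, message $M_k$ is generated from $(X_{l_k}^n,M_0,\ldots,M_{k-1})$, for $k=1,\ldots,r$.
\end{itemize}
A distributed code is a conference code under every ordering of the encoders. The rate of a message is $\frac1n$ times the logarithm of its alphabet size. With $M$ denoting $M_0$ together with all the messages, performance is measured by the \emph{error matrix}
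\[
K=\frac1n\sum_{t=1}^n\Ebb\,\Cov(Z_t|M).
\]

The distortion constraint is a closed convex set $\Dcal$ of positive semidefinite matrices. We assume that $\Dcal$ contains a positive definite matrix and that $0\preceq K'\preceq K\in\Dcal$ implies $K'\in\Dcal$. Examples are a matrix constraint $K\preceq K_0$ with $K_0\succ0$, and finitely many constraints $\tr(W_jK)\le d_j$ with $W_j\succeq0$ and $d_j>0$. The latter cover the estimation of linear functions and of remote Gaussian sources, whose mean squared error is a constant plus $\tr(WK)$.

\begin{defn}
A rate tuple is achievable if there is a sequence of codes with $n\to\infty$ whose rates are asymptotically at most the given ones and whose error matrices have all their limit points in $\Dcal$. For conference codes, the schedule is fixed along the sequence.
\end{defn}

A joint encoder that sees all the observations needs the rate
\begin{equation}\label{central}
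R(\Dcal)=\min_{K\in\Dcal,\ 0\prec K\preceq C}\ \frac12\log\frac{\det C}{\det K}.
\end{equation}
By strict convexity the minimizer is unique, and we call it $D$.

\begin{thm}\label{main}
In the setting above, the following are equivalent.
\begin{itemize}
\item[(i)] Distributed codes achieve the sum rate $R(\Dcal)$.
\item[(ii)] Conference codes with some fixed schedule achieve the sum rate $R(\Dcal)$.
\item[(iii)] There are matrices $B_1,\ldots,B_L\succeq0$ such that
\begin{equation}\label{cone}
D^{-1}-C^{-1}=\sum_{l=1}^LH_l^{\top}B_lH_l.
\end{equation}
\end{itemize}
Moreover, a tuple $(R_1,\ldots,R_L)$ with sum $R(\Dcal)$ is achievable by distributed codes if and only if some positive semidefinite solution of \eqref{cone} satisfies
\begin{equation}\label{region}
\sum_{l\in A}R_l\le f(A)\triangleq\frac12\log\det\Big(I+C\sum_{l\in A}H_l^{\top}B_lH_l\Big)\quad\text{for all }A\subseteq\{1,\ldots,L\}.
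\end{equation}
\end{thm}

Replacing $Z$ by $C^{-1/2}Z$ and $H_l$ by $H_lC^{1/2}$ does not affect the statement, so the proof assumes $C=I$.

\subsection{Achievability Proof Using the Likelihood Encoder}\label{ach}
\subsubsection{High-level outline}
This direction is the known Gaussian Berger-Tung bound. We derive it as in \cite[Section V]{scp}, which makes clear that linear dependence among the observations causes no difficulty.

Fix a solution of \eqref{cone} and let $U_l=B_l^{1/2}X_l+N_l$, with independent standard Gaussian noises. Then $\Cov(Z|U_1,\ldots,U_L,X_0)=D$ and $f(A)=I(Z;(U_l)_{l\in A}|X_0)$. Since the $U_l$ are independent given $(Z,X_0)$, the function $f$ is submodular. By \cite{edmonds}, the tuples that have sum $R(\Dcal)$ and satisfy \eqref{region} form the convex hull of the \emph{corner points}, one for each ordering of the encoders. For the natural ordering the corner point is
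\begin{equation}\label{corner}
c_l=f(\{1,\ldots,l\})-f(\{1,\ldots,l-1\})=I(X_l;U_l|U_{<l},X_0).
\end{equation}
By time-sharing, it suffices to approach this point.

\subsubsection{Proof}
Fix $\eps>0$ and a bounded estimator $\psi(U_1,\ldots,U_L,X_0)$ of $Z$ whose error matrix satisfies $D_\psi\preceq D+\eps I$.

\textbf{Codebook generation}: Draw $L$ independent codebooks. Codebook $l$ is that of Lemma \ref{le} for $A=X_l$, $B=(U_{<l},X_0)$, $U=U_l$ and rate $c_l+\eps$.

\textbf{Encoders}: Each encoder applies its likelihood encoder and sends the resulting message.

\textbf{Decoder}: The decoder recovers $U_1^n,\ldots,U_L^n$ in order and applies $\psi$ to each letter.

\textbf{Analysis}: Suppose that $(Z^n,X_0^n,U_{<l}^n)$, averaged over the first $l-1$ codebooks, is asymptotically i.i.d.\ in total variation. Codebook $l$ is independent of these sequences, and applying the same kernel to two distributions does not increase their distance. Lemma \ref{le} therefore shows that the same property holds with $U_l^n$ included, and that $U_l^n$ is decoded with vanishing error probability.

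By induction and the law of large numbers, the empirical error matrix of the decoder converges in probability to $D_\psi$. Its second moments are bounded because $\psi$ is bounded, so it also converges in mean. Hence some deterministic codebooks give $K\preceq D+2\eps I$ for large $n$. Letting $\eps\to0$ proves the sufficiency of \eqref{region} and that (iii) implies (i). Clearly (i) implies (ii). \hfill$\blacksquare$

\subsection{Converse Proof Using the Idealized Distribution}
\subsubsection{High-level outline}
A code without loss has $\Delta_M\to0$, so the precision added by all the messages is the same for every probe. The precision added by the first $k$ messages may depend on the probe, but it is monotone and bounded. It must therefore be almost constant over a long range of probe strengths. This selection of a scale is the increment argument familiar from regularity lemmas \cite{tao}.

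Within that range, we use a probe that is much stronger on the subspace seen by the sender of $M_k$ than on its complement. Such a probe makes $M_k$ almost useless. It follows that $M_k$ adds almost no precision on the complement.

\subsubsection{Proof}
For a conference code, let $T_k=(M_0,\ldots,M_k)$. Let $P_k$ be the orthogonal projection onto the row space of $H_{l_k}$, and let $Q_k=I-P_k$. Then $T_0$ is independent of $Z^n$, and
\begin{equation}\label{markov}
M_k-(P_kZ^n,T_{k-1})-Z^n.
\end{equation}
The core of the proof is the following lemma, which holds at every blocklength.

\begin{lem}\label{key}
Let $C=I$, and consider a conference code with $r$ messages and error matrix $K$. Put $\Theta=K^{-1}-I$ and $\tau=1+\tr\Theta$. Suppose that $q\ge2$ is an integer and
\begin{equation}\label{small}
\Delta_M\le\frac1{4\tau q^{q+2}}.
\end{equation}
Then there are matrices $\delta_1,\ldots,\delta_r\succeq0$ such that
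\begin{align}
\Big\|\sum_{k=1}^r\delta_k-\Theta\Big\|_1&\le\frac1q,\label{k1}\\
\sum_{k=1}^r\tr(Q_k\delta_k)&\le\frac{4r\tau^2}q,\label{k2}\\
\frac1nI(Z^n;T_k)&\le\phi(I,\delta_1+\cdots+\delta_k)+\frac\tau{2q},\qquad k=1,\ldots,r.\label{k3}
\end{align}
\end{lem}

\begin{proof}
Write $F_k$, $K_k$ and $\Theta_k$ for the functions of Section \ref{probes} associated with $T_k$. Thus $\Theta_0\equiv0$ and $\Theta_r(I)=\Theta$.

\emph{a) The complete message.} Let $1\le v\le q^{q+1}$. Property \ref{prop}(d) and \eqref{small} give
\begin{equation}\label{Fbound}
F_r(vI)\le\frac{\tr\Theta}{2v}+\Delta_M\le\frac\tau{2v}.
\end{equation}
The matrix $E=\Theta_r(vI)-\Theta$ is positive semidefinite by Property \ref{prop}(b). Parts (a) and (d) give
\[
e^{2\Delta_M}\ge\det\big(I+(vI+\Theta)^{-1}E\big)\ge1+\frac{\tr E}{v+\tr\Theta}.
\]
Since $v+\tr\Theta\le v\tau$ and $e^{2\Delta_M}-1\le4\Delta_M$, it follows that
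\begin{equation}\label{flat}
\|\Theta_r(vI)-\Theta\|_1\le\frac1q.
\end{equation}
By monotonicity,
\begin{equation}\label{bounded}
\tr\Theta_k(S)\le\tau\qquad\text{for all $k$ and all }I\preceq S\preceq q^{q+1}I.
\end{equation}

\emph{b) Choice of scale.} The numbers $\sum_{k=1}^r\tr\Theta_k(q^jI)$, for $j=1,\ldots,q+1$, are nondecreasing and lie in $[0,r\tau]$. Hence there is an $s\in\{q,q^2,\ldots,q^q\}$ for which the increments $\eps_k=\tr[\Theta_k(qsI)-\Theta_k(sI)]\ge0$ satisfy
\begin{equation}\label{plateau}
\sum_{k=0}^r\eps_k\le\frac{r\tau}q.
\end{equation}
Define
\[
\delta_k=\Theta_k(sI)-\Theta_{k-1}(sI)\succeq0.
\]
These matrices sum to $\Theta_r(sI)$, so \eqref{k1} follows from \eqref{flat}.

\emph{c) An upper bound on the information in $M_k$.} Fix $k$ and write $P=P_k$, $Q=Q_k$. For $s\le u\le qs$, let
\[
S_u=uQ+qsP,\qquad G(u)=F_k(S_u)-F_{k-1}(S_u)=\tfrac1nI(Z^n;M_k|T_{k-1},O_{S_u})\ge0.
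\]
Let $O=O_{S_s}$, and let $O'$ be the additional noisy observation of $QZ^n$ that raises $S_s$ to $qsI$. Then
\begin{align}
nG(s)&=I(PZ^n;M_k|T_{k-1},O)\label{c1}\\
&\le I(PZ^n;M,O'|O)\notag\\
&=I(PZ^n;M|O,O')\label{c2}\\
&\le nF_r(qsI)\le\frac{n\tau}{2qs}.\label{upper}
\end{align}
Here \eqref{c1} follows from \eqref{markov}; \eqref{c2} holds because $(PZ^n,PO)$ is independent of $(QO,O')$; and \eqref{upper} uses \eqref{Fbound}.

\emph{d) A lower bound on the same information.} Apply Property \ref{prop}(c) to $T_k$ and to $T_{k-1}$, along the segment from $S_s$ to $S_{2s}$. Subtracting gives
\begin{equation}\label{integral}
G(s)\ge G(s)-G(2s)=\frac12\int_s^{2s}\tr\big(Q[K_{k-1}(S_u)-K_k(S_u)]\big)\,du.
\end{equation}
For $\Lambda\succeq0$ we have the identity
\[
(S+\Lambda)^{-1}=S^{-1}-S^{-1}\Lambda S^{-1}+S^{-1}\Lambda(S+\Lambda)^{-1}\Lambda S^{-1}.
\]
Also $QS_u^{-1}=Q/u$ and $S_u\succeq qI$. So whenever $\tr\Lambda\le\tau$,
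\[
\tr\big(Q(S_u+\Lambda)^{-1}\big)=\frac{\tr Q}u-\frac{\tr(Q\Lambda)}{u^2}+\frac{\xi}{u^2}\quad\text{for some }\xi\in[0,\tau^2/q].
\]
By \eqref{bounded}, this applies to both terms in \eqref{integral}. Since $sI\preceq S_u\preceq qsI$, monotonicity gives
\[
\tr(Q\Theta_k(S_u))\ge\tr(Q\Theta_k(sI)),\qquad
\tr(Q\Theta_{k-1}(S_u))\le\tr(Q\Theta_{k-1}(sI))+\eps_{k-1}.
\]
The integrand in \eqref{integral} is therefore at least $u^{-2}[\tr(Q\delta_k)-\eps_{k-1}-\tau^2/q]$, and
\begin{equation}\label{lower}
G(s)\ge\frac1{4s}\Big[\tr(Q\delta_k)-\eps_{k-1}-\frac{\tau^2}q\Big].
\end{equation}
Comparing \eqref{upper} with \eqref{lower} yields
\[
\tr(Q_k\delta_k)\le\eps_{k-1}+\frac{\tau^2+2\tau}q.
\]
Summing over $k$, and using \eqref{plateau} and $\tau\ge1$, proves \eqref{k2}.

\emph{e) The rates.} Let $\Lambda=\Theta_k(sI)=\delta_1+\cdots+\delta_k$. For $1\le u\le s$, monotonicity gives $K_k(uI)\succeq(uI+\Lambda)^{-1}$. By Property \ref{prop}(c),
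\[
F_k(I)-F_k(sI)\le\frac12\int_1^s\tr\big[u^{-1}I-(uI+\Lambda)^{-1}\big]du=\phi(I,\Lambda)-\phi(sI,\Lambda)\le\phi(I,\Lambda).
\]
Finally, $F_k(sI)\le F_r(sI)\le\tau/(2q)$ by \eqref{Fbound}. This proves \eqref{k3}.
\end{proof}

We now finish the proof of Theorem \ref{main}. Take conference codes with a fixed schedule that achieve rates $R_1,\ldots,R_r$ with sum $R(\Dcal)$. Pass to a subsequence on which the error matrices converge to some $K\in\Dcal$, necessarily with $K\preceq I$. By Property \ref{prop}(a) and \eqref{central},
\[
R(\Dcal)\ge\limsup_n\tfrac1nI(Z^n;M)\ge\liminf_n\tfrac1nI(Z^n;M)\ge-\tfrac12\log\det K\ge R(\Dcal).
\]
Equality holds throughout, so $K=D$ and $\Delta_M\to0$. In particular $\tau$ stays bounded, and for each $q$ Lemma \ref{key} applies once $n$ is large.

Let $n$ and then $q$ tend to infinity. The matrices $\delta_k$ are bounded by \eqref{k1}, so we may pass to limits, which satisfy
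\[
\delta_k\succeq0,\qquad\sum_k\delta_k=D^{-1}-I,\qquad\tr(Q_k\delta_k)=0.
\]
The last equality forces $\delta_k=P_k\delta_kP_k$, so $\delta_k=H_{l_k}^{\top}BH_{l_k}$ for some $B\succeq0$. Collecting the terms of each encoder gives \eqref{cone}. Thus (ii) implies (iii).

The messages after $M_k$ contribute at most their total rate to $\frac1nI(Z^n;M)$. Together with \eqref{k3}, this shows that the same limits satisfy
\begin{equation}\label{prefix}
R_1+\cdots+R_k=R(\Dcal)-\sum_{j>k}R_j\le\phi(I,\delta_1+\cdots+\delta_k).
\end{equation}

It remains to prove that \eqref{region} is necessary. Let $\mathcal R$ be the set of tuples with sum $R(\Dcal)$ that satisfy \eqref{region} for some solution of \eqref{cone}. The possible tuples $(H_l^{\top}B_lH_l)_l$ form a compact convex set, on which each $f(A)$ is continuous and concave. Hence $\mathcal R$ is compact and convex.

Suppose that distributed codes achieve $(R_1,\ldots,R_L)$ with sum $R(\Dcal)$, and fix $\mu\in\mathbb R^L$. Number the encoders so that $\mu_1\ge\cdots\ge\mu_L$, and regard the codes as conference codes in this order. By \eqref{prefix}, some corner point $c\in\mathcal R$ of the form \eqref{corner} satisfies $\sum_{l\le k}R_l\le\sum_{l\le k}c_l$ for every $k$, with equality for $k=L$. Summation by parts gives $\sum_l\mu_lR_l\le\sum_l\mu_lc_l$. No hyperplane strictly separates $(R_1,\ldots,R_L)$ from $\mathcal R$, so the tuple belongs to $\mathcal R$. \hfill$\blacksquare$

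\begin{rem}
Condition \eqref{cone} resembles the additivity of Fisher information, but that identity cannot be applied to the code itself. The posterior of a deterministic code has sharp boundaries, and small normalized divergence does not control Fisher information. This is why the probe strength tends to infinity only after the blocklength does.
\end{rem}

\section{Encoders with Overlapping Observations}\label{overlap}
We evaluate \eqref{cone} in two settings without side information, under the constraint $\tr K\le md$. In both, $D$ is given by reverse water-filling, and we write $\Theta=D^{-1}-C^{-1}$.

\begin{cor}
Fix a graph on the $m$ source components with no isolated vertex. For each edge, let one encoder observe its two endpoints. Let $J=C^{-1}$, let $|J|$ be its entrywise absolute value, and let $0<d\le\lambda_{\min}(C)$. There is no sum-rate loss if and only if $J_{ij}=0$ for all distinct nonadjacent $i,j$ and
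\[
d\le\frac1{\lambda_{\max}(|J|)}.
\]
\end{cor}

\begin{proof}
Here $D=dI$ and $\Theta=I/d-J$. The linear algebra is that of matrices of factor width two \cite{boman}. A decomposition \eqref{cone} forces the stated zeros. Replacing the off-diagonal entry of each $2\times2$ block by minus its absolute value keeps the block positive semidefinite, so $I/d-|J|\succeq0$.

Conversely, the Perron-Frobenius theorem, applied to each irreducible block of $|J|$, gives a positive vector $v$ with $|J|v\le v/d$. Assign to the edge $\{i,j\}$ the positive semidefinite block
\[
\begin{pmatrix}|J_{ij}|v_j/v_i&-J_{ij}\\-J_{ij}&|J_{ij}|v_i/v_j\end{pmatrix}.
\]
What remains of $\Theta$ is a nonnegative diagonal matrix, whose entries can be added to incident edges.
\end{proof}

The sufficiency in the next statement is due to \cite{sym}.

\begin{cor}
Let the components have unit variance and common correlation $\rho\in(0,1)$. Let there be one encoder for each set of $k$ components, where $2\le k<m$, and let $0<d<1$. There is no sum-rate loss if and only if
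\begin{equation}\label{threshold}
d\le\frac{(k-1)(1-\rho)(1+(m-1)\rho)}{k-1+\rho\,(k(m-2)+1)}.
\end{equation}
\end{cor}

\begin{proof}
Let $\mathbf 1$ be the all-ones vector. By the Cauchy-Schwarz inequality, \eqref{cone} implies $\mathbf 1^{\top}\Theta\mathbf 1\le k\tr\Theta$. This is also sufficient when $\Theta\succeq0$ is permutation invariant. Indeed, such a matrix is determined by $\mathbf 1^{\top}\Theta\mathbf 1$ and $\tr\Theta$. The extreme ratios $0$ and $k$ are attained by averaging $ww^{\top}$ over permutations, where $w$ is, respectively, a difference of two coordinate vectors or the indicator of $k$ coordinates.

Let $\theta_1$ be the eigenvalue of $\Theta$ on $\mathbf 1$ and $\theta_2$ its eigenvalue on the orthogonal complement. The condition reads $(m-k)\theta_1\le k(m-1)\theta_2$. For $d\ge1-\rho$ we have $\theta_2=0<\theta_1$, so it fails, as does \eqref{threshold}. For $d<1-\rho$, substituting $\theta_1=1/d-1/(1+(m-1)\rho)$ and $\theta_2=1/d-1/(1-\rho)$ gives \eqref{threshold}.
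\end{proof}

\section{Finite-Alphabet Sources}\label{finite}
\subsection{Problem Setup and Result}
Let $X=(X_1,\ldots,X_L)$ be an i.i.d.\ source with an arbitrary distribution on a finite set $\Xcal$. There is no side information. The decoder of a conference code produces $Y^n$ over a finite alphabet. The expected time average of a distortion vector $d(x,y)\in[0,\infty)^p$ must be asymptotically at most $d_0$. The joint encoder needs the rate
\[
R(d_0)=\min\{I(X;Y):\Ebb\,d(X,Y)\le d_0\},
\]
and we assume that the constraint is feasible. Encoders that overhear one another were studied in \cite{kb} and, for independent sources, in \cite{mig}.

\begin{thm}\label{discrete}
For a finite-alphabet source, conference codes with the fixed schedule $(l_1,\ldots,l_r)$ achieve the sum rate $R(d_0)$ if and only if there are finite random variables $U=(U_1,\ldots,U_r)$ and $Y$ such that
\begin{equation}\label{chains}
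U_k-(X_{l_k},U_{<k})-X\ \text{ for all }k,\qquad Y-U-X,
\end{equation}
$\Ebb\,d(X,Y)\le d_0$, and $I(X;U)=R(d_0)$. Each $U_k$ needs at most $|\Xcal|+p+1$ values.
\end{thm}

\subsection{Proof}
\subsubsection{High-level outline}
The probe now reveals the source outside a random set of times, a device used to decorrelate posteriors in \cite{montanari}. At a suitable size of this set, the hidden letters are nearly independent given each prefix of the messages. This turns the Markov chains of the code into single-letter ones.

\subsubsection{Achievability}
Apply Lemma \ref{le} in sequence with $A=(X_{l_k},U_{<k})$ and $B=U_{<k}$, and let all terminals decode each codeword. The analysis of Section \ref{ach} applies, and the rates $I(X;U_k|U_{<k})$ sum to $I(X;U)$.

\subsubsection{Converse}
Reorder time by an independent uniform permutation $\Pi$. Write $X[t]$ for the $t$th reordered letter and $X[B]$ for the letters in a set $B$. With $T_k=(M_1,\ldots,M_k)$, define
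\[
a_k(i)=I\big(X[1];T_k,\Pi,X[\{i+1,\ldots,n\}]\big),\qquad i=1,\ldots,n.
\]
This is nonincreasing in $i$ and lies in $[0,\log|\Xcal|]$. The chain rule and symmetry give $\sum_{i\le n}a_r(i)=I(X^n;T_r)$. Moreover, $a_r(n)\ge I(X[1];Y[1])$, whose lower limit is at least $R(d_0)$. For codes without loss, therefore,
\begin{equation}\label{dflat}
a_r(n)\to R(d_0),\qquad\frac1n\sum_{i=1}^n[a_r(i)-a_r(n)]\to0.
\end{equation}

Fix an integer $q\ge2$ and let $n\ge q^q$. Among the sizes $b=q^j\lfloor n/q^q\rfloor$, $j=1,\ldots,q$, there is one for which the numbers
\[
\eta_k=a_k(b/q)-a_k(b)+\frac{\log|\Xcal|}q
\]
satisfy $\sum_{k=0}^{r-1}\eta_k\le2r\log|\Xcal|/q$. Let $B=\{1,\ldots,b\}$ and $V=(\Pi,X[B^c])$. The variable $V$ is independent of $X[1]$. Since $b\ge n/q^q$, monotonicity and \eqref{dflat} give
\begin{equation}\label{dinfo}
I(X[1];V,T_r)=a_r(b)\to R(d_0).
\end{equation}
Splitting the following sum at $i=b/q$ gives
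\begin{equation}\label{nearprod}
H(X[B]\,|\,T_k,V)=bH(X)-\sum_{i\le b}a_k(i)\ge b\big[H(X[1]\,|\,T_k,V)-\eta_k\big].
\end{equation}

Let $l=l_k$. The pair $(X_l[B],V)$ determines $X_l^n$, so
\begin{align*}
bH(X[1]\,|\,X_l[1],T_k,V)&\ge H(X[B]\,|\,X_l[B],T_k,V)\\
&=H(X[B]\,|\,X_l[B],T_{k-1},V)\\
&\ge b\big[H(X[1]\,|\,X_l[1],T_{k-1},V)-\eta_{k-1}\big].
\end{align*}
The last step uses \eqref{nearprod} and $H(X_l[B]\,|\,T_{k-1},V)\le bH(X_l[1]\,|\,T_{k-1},V)$. Consequently,
\begin{equation}\label{dmarkov}
\sum_{k=1}^rI(X[1];M_k\,|\,X_{l_k}[1],T_{k-1},V)\le\frac{2r\log|\Xcal|}q.
\end{equation}

The left side of \eqref{dmarkov} is the divergence of the law of $(X[1],V,T_r,Y[1])$ from
\[
P_X\,P_V\prod_{k=1}^rP_{M_k|X_{l_k}[1],T_{k-1},V}\;P_{Y[1]|T_r,V}.
\]
The latter law satisfies \eqref{chains} with $U_1=(V,M_1)$ and $U_k=M_k$ for $k>1$. By Pinsker's inequality, the two laws are close in total variation when $q$ is large. The conditional entropy of a variable on $\Xcal$ is uniformly continuous in total variation, whatever the alphabet of the conditioning variable \cite{winter}. By \eqref{dinfo}, for every $\eps>0$ there is thus a solution of \eqref{chains} with $I(X;U)\le R(d_0)+\eps$ and distortion at most $d_0+\eps$.

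To bound the alphabets, fix $u_{<k}$. Associate with each value of $U_k$ the resulting posterior of $X_{l_k}$, and keep all later kernels fixed. By Carath\'eodory's theorem, we can reweight these values so that at most $|\Xcal|+p+1$ remain, while preserving the law of $X_{l_k}$ given $u_{<k}$, the entropy $H(X|U)$, and the distortions. Do this for $k=1,\ldots,r$. Compactness now allows $\eps=0$, and $I(X;U)\ge I(X;Y)\ge R(d_0)$ gives equality. \hfill$\blacksquare$

\begin{rem}
For encoders that do not overhear one another, Theorem \ref{discrete} gives a necessary condition for each ordering. We do not claim that these conditions are sufficient. The Gaussian problem is special because its test channels can be chosen without reference to earlier messages.
\end{rem}

\section{Non-asymptotic Analysis}\label{nonasym}
We return to the setting of Section \ref{gauss}. Define
\[
\kappa=\tr(CD^{-1}),\qquad
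g=\min_{B_l\succeq0}\Big\|C^{1/2}\Big(D^{-1}-C^{-1}-\sum_lH_l^{\top}B_lH_l\Big)C^{1/2}\Big\|_1.
\]
The sums $\sum_lH_l^{\top}B_lH_l$ form a closed cone, since each summand is dominated by the sum. Hence $g>0$ exactly when \eqref{cone} has no solution.

\begin{thm}\label{explicit}
In the Gaussian setting, suppose that $g>0$, and let $q=\lfloor169\,r\kappa^3/g^2\rfloor+1$. At every blocklength, a conference code with $r$ messages and error matrix in $\Dcal$ has sum rate greater than
\[
R(\Dcal)+\frac1{8\kappa q^{q+2}}.
\]
\end{thm}

\begin{proof}
Take $C=I$. Since $g\le\kappa$ and $\kappa\ge1$, we have $q\ge2$ and $\eps\triangleq1/(8\kappa q^{q+2})\le1/16$. Suppose that the sum rate is at most $R(\Dcal)+\eps$. By \eqref{delta},
\[
\Delta_M+\frac12\log\frac{\det D}{\det K}\le\eps,
\]
and both terms are nonnegative. First-order optimality of $D$ in \eqref{central} gives $\tr(D^{-1}K)\le m$. The eigenvalues $y_i$ of $D^{1/2}K^{-1}D^{1/2}$ therefore satisfy
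\[
\sum_i\big(1/y_i-1+\log y_i\big)\le2\eps.
\]
With $a=|y_i-1|$, the $i$th term equals $\int_1^{y_i}(t-1)t^{-2}dt$, which is at least $a^2/(2(1+a)^2)$. Hence $a\le4\sqrt\eps\le1$. It follows that $\|K^{-1}-D^{-1}\|_1\le4\kappa\sqrt\eps$ and $\tau\le\tr K^{-1}\le2\kappa$, so Lemma \ref{key} applies.

By the Cauchy-Schwarz inequality,
\[
\|\delta_k-P_k\delta_kP_k\|_1=\|Q_k\delta_k+P_k\delta_kQ_k\|_1\le2\sqrt{\tr(Q_k\delta_k)\tr\delta_k}.
\]
By \eqref{k2} and $\sum_k\tr\delta_k\le\tau$, these terms sum to at most $4\sqrt{r\tau^3/q}$. The matrix $\sum_kP_k\delta_kP_k$ lies in the cone, so \eqref{k1} gives
\[
g\le4\kappa\sqrt\eps+\frac1q+4\sqrt{\frac{8r\kappa^3}q}\le13\sqrt{\frac{r\kappa^3}q}.
\]
This contradicts the choice of $q$.
\end{proof}

\begin{rem}
The bound is very small and is not expected to be sharp. Its merit is that it depends on the problem only through $r$, $\kappa$ and $g$.
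\end{rem}

\section{Connection with Conditional Independence Based Proofs}\label{connection}
The converses in \cite{wa}, \cite{wcw} and \cite{wc} introduce a variable given which the observations are independent. If the joint covariance of the observations is nonsingular given the side information, a probe of finite strength has this property. The posterior covariance given that probe and the messages is then block diagonal. In this case \eqref{cone} says that $D^{-1}-C^{-1}$ is block diagonal, and its necessity follows from those methods.

Overlap and linear dependence remove this option. A variable that makes the observations independent must determine every component seen by two encoders. For the three observations $A$, $B$ and $A+B$, it must determine the whole source. Lemma \ref{key} never makes all the observations independent. It separates the subspace of one encoder at a time from its orthogonal complement, using a different probe for each. The choice of scale in \eqref{plateau} ensures that all these probes measure nearly the same matrices.

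\section{Conclusion}\label{conclude}
For memoryless Gaussian sources under convex quadratic constraints, separate encoders match a joint encoder exactly when \eqref{cone} has a positive semidefinite solution. Likelihood encoders with Gaussian test channels then attain every achievable rate tuple of minimum sum. Three questions remain open here: the exact loss when \eqref{cone} fails, the effect of an unbounded number of overheard messages, and a criterion for arbitrary finite-alphabet sources with many encoders that do not overhear one another.

\begin{thebibliography}{99}
\bibitem{sw} D. Slepian and J. K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, 1973.
\bibitem{wz} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol. 22, 1976.
\bibitem{berger} T. Berger, ``Multiterminal source coding,'' in \emph{The Information Theory Approach to Communications}. Springer, 1977.
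\bibitem{tung} S.-Y. Tung, ``Multiterminal source coding,'' Ph.D. dissertation, Cornell University, 1978.
\bibitem{wtv} A. B. Wagner, S. Tavildar, and P. Viswanath, ``Rate region of the quadratic Gaussian two-encoder source-coding problem,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{wcw} J. Wang, J. Chen, and X. Wu, ``On the sum rate of Gaussian multiterminal source coding: New proofs and results,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{wc} J. Wang and J. Chen, ``Vector Gaussian multiterminal source coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{yzx} Y. Yang, Y. Zhang, and Z. Xiong, ``A new sufficient condition for sum-rate tightness in quadratic Gaussian multiterminal source coding,'' arXiv:1009.2077.
\bibitem{low} ``Rate region of two-terminal source coding at low distortions,'' arXiv:2612.09050, 2026.
\bibitem{wka} A. B. Wagner, B. G. Kelly, and Y. Altu\u{g}, ``Distributed rate-distortion with common components,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
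\bibitem{kp} D. Krithivasan and S. S. Pradhan, ``Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{ahlswede} R. Ahlswede, ``The rate-distortion region for multiple descriptions without excess rate,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, 1985.
\bibitem{cek} J. Chen, F. Etezadi, and A. Khisti, ``Generalized Gaussian multiterminal source coding and probabilistic graphical models,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2017.
\bibitem{xtzc} L. Xie, X. Tu, S. Zhou, and J. Chen, ``Generalized Gaussian multiterminal source coding in the high-resolution regime,'' \emph{IEEE Trans. Commun.}, vol. 68, 2020.
\bibitem{sym} J. Chen, L. Xie, Y. Chang, J. Wang, and Y. Wang, ``Generalized Gaussian multiterminal source coding: The symmetric case,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.
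\bibitem{wa} A. B. Wagner and V. Anantharam, ``An improved outer bound for multiterminal source coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{scp} E. C. Song, P. Cuff, and H. V. Poor, ``The likelihood encoder for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016; arXiv:1408.4522.
\bibitem{sc} C. Schieler and P. Cuff, ``A connection between good rate-distortion codes and backward DMCs,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2013.
\bibitem{gsv} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{edmonds} J. Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970.
\bibitem{tao} T. Tao, ``Szemer\'edi's regularity lemma revisited,'' \emph{Contrib. Discrete Math.}, vol. 1, 2006.
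\bibitem{boman} E. G. Boman, D. Chen, O. Parekh, and S. Toledo, ``On factor width and symmetric H-matrices,'' \emph{Linear Algebra Appl.}, vol. 405, 2005.
\bibitem{kb} A. H. Kaspi and T. Berger, ``Rate-distortion for correlated sources with partially separated encoders,'' \emph{IEEE Trans. Inf. Theory}, vol. 28, 1982.
\bibitem{mig} N. Ma, P. Ishwar, and P. Gupta, ``Interactive source coding for function computation in collocated networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, 2008.
\bibitem{winter} A. Winter, ``Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints,'' \emph{Commun. Math. Phys.}, vol. 347, 2016.
\end{thebibliography}

\end{document}
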